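# When does multimodal alignment lose modality-specific information, and how much?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multimodal encoders are often trained both to solve their own tasks and to agree with each other. Thoreau, Levillain and Derksen argued that the two goals conflict when the encoders are linear, one of them is frozen, and agreement is measured by regression. We determine when the conflict occurs and what it costs, allowing non-linear encoders, joint training, and the InfoNCE, CLIP and sigmoid losses at any batch size. First, we find an exact threshold on the latent dimension. For almost every dataset, every positive alignment weight loses information below the threshold, and no weight does at or above it. Then, we bound the loss on modality-specific targets from both sides. For the regression loss, with weight $\lambda$, latent dimension $K$, $C$ targets and canonical correlations $\rho_k$, its worst case is of order $\min(1,\lambda^2\rho_{K-C+1}^4)$. Finally, we give the optimal constant in the original frozen setting.

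## 1 Introduction

Two sensors pointed at the same scene record some common information and some information of their own. Alignment objectives, such as contrastive learning (CL) [11, 12], reward the common part. Users of the representations often need the rest as well, as when radar and optical images describe different properties of one forest.

Thoreau et al. [13] modeled this tension by adding an alignment loss, with weight $\lambda$, to two prediction losses. Their main result (Theorem 2 there) states that, under two informativeness assumptions and some spectral conditions, the optimal linear encoder minimizes neither its prediction loss nor the alignment loss. They studied non-linear encoders by experiment, and left open both contrastive losses and the size of the information loss. We therefore ask: *for which latent dimensions must alignment lose information, and how large is the loss?* Our contributions are the following:

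- We obtain the conclusion of [13] for almost every dataset, without its informativeness assumptions, and we prove a converse. The threshold is the same for linear encoders under regression and for arbitrary encoders of discrete data under CL.
- We show that the statement in [13] has exceptions, and we give a criterion that holds for every data distribution in our framework.
- We bound the loss from both sides, find its worst-case rate in $K$ and $\lambda$, and prove an optimal inequality in terms of the $\sigma$-informativeness of [13].

Section 2 sets up the problem. Section 3 decides when information is lost, and section 4 measures how much. Section 5 compares with earlier work, and section 6 lists what remains open. Full proofs are in the appendix.

## 2 Representation Learning with a General Alignment Loss

Let $X_1,X_2$ be two modalities with square-integrable targets $Y_1,Y_2$ of dimensions $C_1,C_2$. The features available to encoder $i$ form a closed separable subspace $\mathcal H_i\subset L^2$ of functions of $X_i$. It has dimension $1\le D_i\le\infty$ and orthogonal projector $\Pi_i$. In the *linear regime*, the measure is uniform on $N$ samples and $\mathcal H_i$ is the column space of the data matrix $X_i\in\mathbb R^{N\times D_i}$.

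A representation $Z_i\in\mathcal H_i^K$ is viewed as a linear map $\mathbb R^K\to\mathcal H_i$, and $P_i$ is the projector on its span. We write $P_M$ for the projector on a subspace $M$, $^T$ for adjoints, and $\|\cdot\|$ for the Hilbert–Schmidt norm.

**Definition 1 ($\sigma$-informativeness [13]).** Features spanning $M$ are $\sigma$-informative of a $C$-dimensional target $Y$ if $\|Y-P_MY\|^2=C(1-\sigma)$. We write $\sigma_{ij}$ for the informativeness of modality $i$ about $Y_j$, and $\sigma^z_{ii}$ for that of $Z_i$ about $Y_i$.

Let $A_i=\Pi_iY_iY_i^T\Pi_i\neq0$ have eigenvalues $a_{i,1}\ge a_{i,2}\ge\cdots$, padded with zeros. Put $c_i=\min(K,\operatorname{rank}A_i)$. We assume $a_{i,c_i}>a_{i,c_i+1}$, which is automatic if $K\ge\operatorname{rank}A_i$. The top $c_i$ eigenvectors span the *task space* $M_i$.

**Definition 2 (Information loss).** The information loss of $Z_i$ is its excess prediction error over the best representation of the same dimension:
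$$\Delta_i=\sum_{k\le c_i}a_{i,k}-\operatorname{tr}(P_iA_i).$$

Thus $\sigma_{ii}-\sigma^z_{ii}\ge\Delta_i/C_i$, with equality if $K\ge \operatorname{rank}A_i$. By Lemma 2 below, $\Delta_i=0$ exactly when $M_i\subset\operatorname{span}Z_i$.

**Framework.** A head $Q\in\mathbb R^{K\times K}$ defines the *score* $s=Z_1QZ_2^T$. It belongs to the space $\mathcal S$ of Hilbert–Schmidt operators $\mathcal H_2\to\mathcal H_1$, which we identify with kernels $s(x,x')$. For $\lambda>0$, a *solution* is a global minimizer of
$$\min_{Z_1,Z_2,W_1,W_2,Q}\ \|Z_1W_1-Y_1\|^2+\|Z_2W_2-Y_2\|^2+\lambda L(Z_1QZ_2^T).\tag{1}$$
With optimal $W_i$, the objective equals $\Delta_1+\Delta_2+\lambda L(s)$ up to a constant. We consider two families of alignment losses $L$.

*Regression loss.* Let $T=\Pi_1|_{\mathcal H_2}$, assumed Hilbert–Schmidt. Its singular values $\rho_1\ge\rho_2\ge\cdots$ are the canonical correlations. Set $L(s)=\|s-T\|^2$. If $Z_2^TZ_2=I$, then
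$$\|Z_1Q-Z_2\|^2=L(s)+K-\|T\|^2 .$$
This is therefore the loss of [13], with the normalization used in their proof. Up to a constant, it is also the spectral contrastive loss [7].

*Contrastive losses.* Here $\mathcal H_i$ consists of **all** centered square-integrable functions of $X_i$. Draw $n\ge2$ independent pairs $(x_j,x_j')$ and put $s_{jk}=s(x_j,x_k')$. Set $L(s)=\mathbb E\,\ell+\alpha\|s\|^2$, where $\ell$ is one of:

- InfoNCE [11]: $\frac1n\sum_j\big(\log\sum_ke^{s_{jk}}-s_{jj}\big)$;
- CLIP [12]: the average of InfoNCE over the two directions;
- sigmoid [16]: $\frac1n\sum_j\log(1+e^{-s_{jj}})+\frac1n\sum_{j\ne k}\log(1+e^{s_{jk}})$.

Let $w$ be the density of $(X_1,X_2)$ with respect to the product of its marginals. We assume either that the data take finitely many values, $w>0$ and $\alpha\ge0$, or that $w$ is bounded and $\alpha>0$.

*The frozen case.* To freeze a given $Z_2$ of rank $K$, replace $\mathcal H_2$ by its span and $Y_2$ by $Z_2$. Then $M_2=\mathcal H_2$, and every solution has $\Delta_2=0$. The problem solved in [13] is the frozen, linear, regression case, with $Z_2$ fitted on modality 2 alone.

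**Definition 3 (Modality-generic features).** For the regression loss, $\mathcal G_1$ is the closure of $\Pi_1\mathcal H_2$. For contrastive losses, it consists of the features in $\mathcal H_1$ that are measurable with respect to the $\sigma$-field $\mathcal F_1$ generated by all $\mathbb E[u(X_2)\mid X_1]$. The space $\mathcal G_2$ is defined symmetrically, except that $\mathcal G_2=\mathcal H_2$ in the frozen case. We write $\Gamma_i=P_{\mathcal G_i}$. The number of *modality-specific* task directions is
$$d_i=\dim M_i-\dim(M_i\cap\mathcal G_i).$$

The condition $d_1\ge1$ holds whenever $\mathcal G_1$ is less informative of $Y_1$ than the best $K$ features of modality 1. It is our counterpart of assumption ii) in [13].

**Lemma 1.** *Each loss above is nonnegative, convex and differentiable, with bounded sublevel sets and a unique minimizer $s_\infty$. There are constants $0<\mu\le\beta$, depending only on $L$, such that*
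$$L(s+h)\le L(s)+\langle\nabla L(s),h\rangle+\tfrac\beta2\|h\|^2,\tag{2}$$
$$L(s)-L(\Gamma_1s)\ge\tfrac\mu2\|s-\Gamma_1s\|^2\quad\text{whenever }L(s)\le L(0),\tag{3}$$
*and likewise for $s\Gamma_2$. For the regression loss, $\mu=\beta=2$.*

The proof is in Appendix A.1. We write
$$L_k=\min\{L(s):\operatorname{rank}s\le k\},\qquad \mathcal E=\|Y_1\|^2+\|Y_2\|^2 .$$
A score is *compatible* if
$$\dim(\operatorname{ran}s+M_1)\le K\quad\text{and}\quad\dim(\operatorname{ran}s^T+M_2)\le K .$$
These are exactly the scores that can be produced with $\Delta_1=\Delta_2=0$.

## 3 When Alignment Leads to an Information Loss

We first describe the solutions of (1). We then treat almost every dataset in Theorem 2, and every data distribution in Theorem 3.

**Theorem 1 (Solutions of the learning problem).** *Problem (1) has a solution. Every solution satisfies*
$$P_1\nabla L(s)P_2=0,\tag{4}$$
$$\lambda\nabla L(s)s^T=2(I-P_1)A_1P_1,\qquad\lambda\nabla L(s)^Ts=2(I-P_2)A_2P_2,\tag{5}$$
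$$\tfrac{\lambda\mu}2\|s-\Gamma_1s\|^2\le\sqrt{c_1a_{1,1}\Delta_1},\qquad\tfrac{\lambda\mu}2\|s-s\Gamma_2\|^2\le\sqrt{c_2a_{2,1}\Delta_2}.\tag{6}$$

*Proof.* See Appendix A.2. ∎

By (6), an optimal score can depend on modality-specific features only if some information is lost.

**Theorem 2 (Exact threshold for information loss).** *Order the modalities so that $D_2\le D_1<\infty$, and set*
$$K^\star=\min(D_1,\ D_2+C_1).$$
*Consider either of the following settings:*

- *(A) linear encoders and the regression loss, with $N\ge D_1+D_2$, any full-rank $X_2$ and almost every $X_1$;*
- *(B) arbitrary encoders and a contrastive loss, where $X_i$ takes $D_i+1$ values, with any positive marginals and almost every joint law having these marginals.*

*For almost every $(\Pi_1Y_1,\Pi_2Y_2)$, the following hold simultaneously for all $K\ge1$, all $\lambda>0$ and all solutions of (1).*

1. *If $K\ge K^\star$, then $\Delta_1=\Delta_2=0$ and $s=s_\infty$: the three losses are minimized together.*
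2. *If $K<K^\star$, then $\Delta_1+\Delta_2>0$ and $L(s)>L_K$: neither the total prediction loss nor the alignment loss is minimized.*

*In setting (A), the same holds in the frozen case, where $D_2=K$, for almost every $Y_1$.*

"Almost every" refers to Lebesgue measure. In the frozen case, $K<K^\star$ just means $K<D_1$. So the full conclusion of [13], including $\sigma^z_{11}<\sigma_{11}$, holds for almost every dataset as soon as the encoder reduces the dimension. Neither of the assumptions i) $\sigma_{22}\ge\sigma_{2K}$ and ii) $\sigma_{21}<\sigma_{1K}$ is needed. (There, $\sigma_{iK}$ is the informativeness of the top $K$ principal components of $Y_i$.)

*Proof.* Call a score *critical* if $\nabla L(s)s^T=0$ and $\nabla L(s)^Ts=0$. This notion involves neither the targets nor $\lambda$. The argument has five steps:

1. There are only countably many critical scores, and $s_\infty$ has rank $D_2$.
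2. Almost all targets are in general position with respect to all of these scores.
3. The score $s_\infty$ is compatible exactly when $K\ge K^\star$.
4. A solution without information loss has a critical score, which must then be $s_\infty$.
5. A solution that minimizes the alignment loss has no information loss.

Appendix A.3 gives the details. ∎

**Example (Exceptional datasets exist).** Take $N=4$, $K=1$, orthonormal vectors $e_1,\dots,e_4$, and $v=(e_1+e_3)/\sqrt2$. Let
$$X_1=(2e_1,e_2),\quad Y_1=e_1,\qquad X_2=(2v,e_4),\quad Y_2=v.$$
Then $\sigma_{11}=\sigma_{22}=\sigma_{1K}=\sigma_{2K}=1$ and $\sigma_{12}=\sigma_{21}=\frac12$. The assumptions of [13] hold, with its eigenvalue condition read on the non-zero eigenvalues. Yet $Z_2=v$, and $Z_1=e_1$ minimizes both its prediction loss and the alignment loss for every $\lambda$.

Theorem 2 of [13] thus needs an exception. Step 1 of its proof treats eigenvectors of a matrix compressed to $\mathcal H_1$ as eigenvectors of the matrix itself. Encoder 1 only sees $\Pi_1Z_2$, which is why the next result is stated with $\mathcal G_1$.

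**Theorem 3 (Information loss for every data distribution).** *Take any loss of section 2, in finite or infinite dimension, and assume $d_1\ge1$.*

1. *If $s_\infty$ is compatible, every solution has $\Delta_1=\Delta_2=0$, for every $\lambda>0$.*
2. *Otherwise, let $s_\circ$ minimize $L$ among compatible scores with $s=\Gamma_1s\Gamma_2$, and let $R=\nabla L(s_\circ)$. Then $R\ne0$ and $L(s_\circ)>L_K$. Every solution has $\Delta_1+\Delta_2>0$ when $\lambda>\mathcal E/(L(s_\circ)-L_K)$. The same holds for all $\lambda>0$ unless*
$$P_{M_1}RP_{M_2}=0.\tag{7}$$
3. *In the frozen case, or if $c_2\le d_1$, statement 2 holds with $\Delta_1>0$.*

*Proof.* See Appendix A.4. ∎

So alignment preserves the information for all $\lambda$ if and only if $s_\infty$ is compatible. When $d_1=c_1\ge c_2$, this reads
$$K\ge\operatorname{rank}s_\infty+c_1 .$$
In particular, no latent dimension suffices if $s_\infty$ has infinite rank. In the frozen case, or if $d_2\ge1$, an arbitrarily small change of the task spaces removes the exception (7) (Remark 1 in Appendix A.4).

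## 4 How Much Information Is Lost

### 4.1 Dependence on the weight and on the latent dimension

Write $c=c_1$, $a=a_{1,1}$, $\delta=a_{1,c}-a_{1,c+1}$ and $\kappa=\beta/\mu$. We measure how specific task 1 is by
$$\eta=\min\{\|v-\Gamma_1v\|:\ v\in M_1,\ \|v\|=1\}.$$

**Theorem 4 (Two-sided bounds).** *Take any loss of section 2. Assume $\eta>0$, and either $c_2\le c$ or the frozen case. Let $s_\circ$ attain $L_{K-c}$, and set*
$$\varepsilon=L_{K-c}-L_K,\qquad\gamma=\frac{\|P_{M_1}\nabla L(s_\circ)P_{M_2}\|^2}{2\beta},\qquad g=\max(\lambda\gamma,\ \lambda\varepsilon-\mathcal E).$$
*For every $\lambda>0$, every solution satisfies*
$$\min\Big\{\frac{\delta\eta^2}4,\ \frac{\eta^4g^2}{16\kappa^2ca}\Big\}\ \le\ \Delta_1\ \le\ \min\Big\{\lambda\varepsilon,\ \frac{6\kappa a}{\eta^2\delta^2}(\lambda\varepsilon)^2\Big\}.$$

*Proof.* See Appendix A.5. ∎

If $\gamma>0$, the loss is therefore of order $\min(1,\lambda^2)$ over the whole range of $\lambda$.

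The quantity $\varepsilon$ is the alignment gained from the last $c$ latent dimensions, and it tends to zero as $K$ grows. Reserving those dimensions for the task gives the bound $\lambda\varepsilon$. The theorem improves this to its square, and the square cannot be improved in general.

**Corollary 1 (Worst-case rate).** *Take the regression loss, with $C\le K$ and $\dim(\mathcal H_1\ominus\mathcal G_1)\ge C$. Consider all targets with orthonormal columns in $\mathcal H_i$ such that $C_2\le C_1=C$ and $\eta^2\ge\frac12$. The supremum over these targets and their solutions satisfies*
$$\frac{1}{256\,C}\min(1,\lambda^2\rho_{K-C+1}^4)\ \le\ \sup\Delta_1\ \le\ 12\,C^2\min(1,\lambda^2\rho_{K-C+1}^4).$$

For instance, suppose the modalities contain one pair of Gaussian coordinates with correlation $\varrho\in(0,1)$, together with independent private coordinates. With arbitrary centered encoders, Mehler's formula gives $\rho_k=\varrho^k$. The worst-case loss is positive for every $K$ and decays like $\lambda^2\varrho^{4(K-C+1)}$.

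### 4.2 The optimal constant with a frozen encoder

In the setting of [13], a sharp bound holds with no condition on $\eta$.

**Theorem 5 (Sharp loss of $\sigma$-informativeness).** *Take the frozen regression problem with any $\mathcal H_1$, with $\|Y_1\|^2=C_1$ and $\rho_K>0$. Let $\Pi_1Z_2$ be $\sigma_g$-informative of $Y_1$. If $t=\lambda\rho_K^2/a>1$, every solution satisfies*
$$\frac{\sigma^z_{11}}{\sigma_{11}}\le\varphi_t\Big(\frac{\sigma_g}{\sigma_{11}}\Big),\qquad\varphi_t(q)=\frac12+\frac{1+t(2q-1)}{2\sqrt{1+t^2+2t(2q-1)}}.$$
*For every $K$, every $t>1$ and every ratio $q\in[0,1]$, some linear dataset gives equality. For $t\le1$, a solution can have $\sigma^z_{11}=\sigma_{11}$ even when $\sigma_g=0$.*

*Proof.* See Appendix A.6. ∎

We have $\varphi_t(q)<1$ for $q<1$, and $\varphi_t(q)\to q$ as $t\to\infty$. If the generic features carry half of the information and $t=2$, more than 27% of it is lost, whatever the dimensions. In the linear regime, all inputs of the bound come from least squares and singular values, before encoder 1 is trained.

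## 5 Related work

The closest work is [13], from which we take the problem and Definition 1. Its closed-form solution adapts the analysis of prediction and reconstruction by Balestriero and LeCun [1].

Information-theoretic results show that representations restricted to shared information can be insufficient [4, 10, 14]. Jiang et al. [8] lower bound the prediction error of exactly aligned representations. Balestriero and LeCun [2] lower bound the alignment error, after the best rotation, of whitened encoders that keep modality-specific variation. In (1), the head $Q$ may ignore latent directions, and the prediction losses reward keeping them. These results therefore do not decide whether its solutions lose information. The role of a projection head in protecting features was analyzed in [15].

Kamai et al. [9] give recovery conditions for linear alignment and cross-prediction in a spiked model, without a supervised term. Gulati et al. [6] study the embedding dimension that a contrastive critic needs.

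It is immediate that a large enough latent space can hold both the optimal score and the targets. Our contribution is the converse at every positive weight, together with the size of the loss. The tools are classical: Jensen's inequality for sufficient statistics, parametric transversality [5], and the reduction of two subspaces to planes by principal vectors, as in [3].

## 6 Limitations and perspectives

We have located the latent dimension at which alignment stops costing information, and bounded the cost below it. Several restrictions remain.

First, as in [13], information is measured by linear probes at global minimizers. A non-linear probe could recover more, and we study neither training dynamics nor generalization. Second, our contrastive scores are bilinear in centered features, so cosine normalization is not covered. On continuous data we also need the penalty $\alpha>0$, and $\kappa$ may be large. Third, Theorem 2 does not say which modality loses information under joint training; Theorem 3 does so when $c_2\le d_1$. Finally, the dependence on $C$ in Corollary 1 is not tight, and the threshold for three or more modalities is open.

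## A Appendix

### A.1 Proof of Lemma 1

For the regression loss, $\Gamma_1T=T=T\Gamma_2$, and everything follows from Pythagoras' theorem.

Consider a contrastive loss. Each $\ell$ is nonnegative, convex and smooth, with bounded Hessian. Since $w$ is bounded, the map $h\mapsto(h_{jk})$ is bounded from $\mathcal S$ to $L^2$. This gives convexity, differentiability and (2).

*Strong convexity.* We claim that $L$ has bounded sublevel sets and is $\mu$-strongly convex on $\{L\le L(0)\}$. If $\alpha>0$, take $\mu=2\alpha$.

Otherwise the data take finitely many values. Any $h\ne0$ in $\mathcal S$ is centered in its second argument, so $h(x,x')<0<h(x,x'')$ for some $x,x',x''$. The event $(x_1,x_1',x_2')=(x,x',x'')$ has positive probability. On it, the first row of $(h_{jk})$ is not constant, so $\ell$ has positive second derivative in the direction $h$. On the same event, $\ell(th)\to\infty$ as $t\to\infty$.

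Hence $\nabla^2L$ is positive definite, and the convex sublevel sets contain no ray from $0$, so they are compact. The claim follows, and so do existence and uniqueness of $s_\infty$.

*Inequality (3).* The batch has density $\prod_jw(x_j,x_j')$ with respect to the law under which all $2n$ variables are independent. Expanding $w(x,\cdot)$ in an orthonormal basis shows that $w$ is $\mathcal F_1$-measurable in its first argument.

Under the independent law, condition on all $x_k'$ and on the copies of $\mathcal F_1$ attached to the $x_j$. This fixes the density and sends $s_{jk}$ to $(\Gamma_1s)_{jk}$. Jensen's inequality gives $L(\Gamma_1s)\le L(s)$ for all $s$.

Consequently, $\Gamma_1s$ minimizes $L$ on the line through $\Gamma_1s$ and $s$, and strong convexity yields (3). The argument for $\Gamma_2$ is the same. Freezing restricts $L$ to a subspace stable under $s\mapsto\Gamma_1s$, which preserves all these properties. ∎

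### A.2 Proof of Theorem 1

We drop the modality index in the following lemma.

**Lemma 2.** *Let $P$ be a projector of rank at most $K$, and let $\theta=\|(I-P)P_M\|$. With $a=a_1$ and $\delta=a_c-a_{c+1}$,*
$$\delta\theta^2\le\Delta\le a\theta^2,\qquad\delta^2\theta^2(1-\theta^2)\le\|(I-P)AP\|^2\le a\Delta .$$

*Proof.* Let $p_{jk}$ be the entries of $P$ in an eigenbasis of $A$. Then $\theta^2=\sum_{k\le c}(1-p_{kk})$, and
$$\Delta=\sum_{k\le c}a_k(1-p_{kk})-\sum_{k>c}a_kp_{kk}\le a\theta^2 .$$
Put $\tau=a_{c+1}$. Either $c=K$ or $\tau=0$, so $\tau(c-\operatorname{tr}P)\ge0$. Subtracting this quantity gives
$$\Delta\ge\sum_{k\le c}(a_k-\tau)(1-p_{kk})+\sum_{k>c}(\tau-a_k)p_{kk}\ge\delta\theta^2 .$$
Both $p_{kk}$ and $1-p_{kk}$ are at least $p_{kk}(1-p_{kk})=\sum_{j\ne k}p_{jk}^2$. The middle expression is therefore at least $\sum_{j<k}|a_j-a_k|p_{jk}^2$. It follows that
$$\|(I-P)AP\|^2=\tfrac12\|AP-PA\|^2=\sum_{j<k}(a_j-a_k)^2p_{jk}^2\le a\Delta .$$
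The last sum is also at least $\delta^2\sum_{j\le c<k}p_{jk}^2=\delta^2\operatorname{tr}(U-U^2)$, where $U=P_M(I-P)P_M$. Since $U\succeq0$ has trace $\theta^2$, this is at least $\delta^2(\theta^2-\theta^4)$. ∎

*Existence.* A triple $(F_1,F_2,s)$ has the form $(Z_1W_1,Z_2W_2,Z_1QZ_2^T)$ exactly when the block operators $[F_1,s]$ and $[F_2,s^T]$ have rank at most $K$. A rank bound is weakly closed, since it is expressed by vanishing determinants of matrix coefficients. The objective is convex and continuous in the triple, with bounded sublevel sets, so it attains its minimum. The same argument shows that the minima defining $L_k$ and $s_\circ$ are attained.

*Stationarity.* Optimality in $Q$ gives $Z_1^T\nabla L(s)Z_2=0$, which is (4). It also gives $L(s)\le L(0)$. Optimality in $W_1$ gives $Z_1W_1=P_1Y_1$. Optimality in $Z_1$ gives
$$2(Z_1W_1-\Pi_1Y_1)W_1^T+\lambda\nabla L(s)Z_2Q^T=0 .$$
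Multiplying on the right by $Z_1^T$ yields the first identity in (5). The second is symmetric.

*Inequality (6).* Let $V=(I-P_1)A_1P_1$, which has trace zero and rank at most $c_1$. By (3), convexity and (5),
$$\tfrac{\lambda\mu}2\|s-\Gamma_1s\|^2\le\lambda\langle\nabla L(s),s-\Gamma_1s\rangle=2\operatorname{tr}\big((I-\Gamma_1)V\big)=\operatorname{tr}\big((I-2\Gamma_1)V\big).$$
Since $I-2\Gamma_1$ is orthogonal, the last term is at most the nuclear norm of $V$, hence at most $\sqrt{c_1}\|V\|$. Lemma 2 concludes, and modality 2 is symmetric. ∎

### A.3 Proof of Theorem 2

**Step 1.** We show that there are countably many critical scores and that $\operatorname{rank}s_\infty=D_2$.

*Setting (A).* The $\rho_k^2$ are the eigenvalues of
$$(X_2^TX_2)^{-1}X_2^TX_1(X_1^TX_1)^{-1}X_1^TX_2 .$$
The determinant and the discriminant of this matrix are rational functions of $X_1$. Neither vanishes identically, because $N\ge D_1+D_2$ allows any principal angles between the column spaces. So for almost every $X_1$, the operator $s_\infty=T$ has $D_2$ distinct non-zero singular values.

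If $s$ is critical, then $(T-s)s^T=0$ and $(T-s)^Ts=0$. Singular value decompositions of $s$ and $T-s$ therefore concatenate into one of $T$. Thus $s$ is one of the $2^{D_2}$ partial sums of that decomposition.

*Setting (B).* With the marginals fixed, $\mathcal S$ is fixed, and the positive densities $w$ form an open subset of $1+\mathcal S$. The remaining joint laws form a null set. The loss $L_w(s)$ is smooth in $s$ and affine in $w$. Let $J_s:\mathcal S\to\mathcal S$ be the derivative of $\nabla L_w(s)$ with respect to $w$. We claim that
$$\langle J_sh,h\rangle<0\qquad\text{for all }s\text{ and all }h\ne0.\tag{8}$$

Let $\mathbb E_0$ denote expectation over independent $x,x_1',\dots,x_n'$ drawn from the marginals. For InfoNCE,
$$L_w(s)=\mathbb E_0\Big[w(x,x_1')\Big(\log\sum_ke^{s(x,x_k')}-s(x,x_1')\Big)\Big]+\alpha\|s\|^2 .$$
Put $h_k=h(x,x_k')$ and $\bar h=\frac1n\sum_kh_k$. Let $\pi_k$ be the softmax weights of the $s(x,x_k')$. By exchangeability,
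$$\langle J_sh,h\rangle=\mathbb E_0\Big[h_1\Big(\sum_k\pi_kh_k-h_1\Big)\Big]=\mathbb E_0\Big[\bar h\sum_k\pi_kh_k\Big]-\|h\|^2 .$$
Given $x$, the $h_k$ are independent and centered, so $\mathbb E_0\bar h^2=\|h\|^2/n$. Since every $\pi_k<1$,
$$\mathbb E_0\Big(\sum_k\pi_kh_k\Big)^2\le\mathbb E_0\sum_k\pi_kh_k^2<n\|h\|^2 .$$
The Cauchy–Schwarz inequality gives (8). For CLIP, average the two directions. For the sigmoid loss, $\langle J_sh,h\rangle=-\mathbb E_0[h^2/(1+e^s)]$. In all cases, $J_s$ is invertible.

We now use the parametric transversality theorem [5, Ch. 2, §3]: if $F(w,\xi)$ is smooth and $0$ is a regular value of $F$, then $0$ is a regular value of $F(w,\cdot)$ for almost every $w$.

For $k\ge1$, cover the manifold of rank-$k$ scores by countably many charts $\xi\mapsto s(\xi)$. Set $F(w,\xi)=\nabla_\xi L_w(s(\xi))$. Then $\partial_wF=Ds(\xi)^TJ_{s(\xi)}$ is onto, so the theorem applies. The map $F(w,\cdot)$ acts between spaces of equal dimension. For almost every $w$, its zeros are therefore isolated, and hence countable. Tangent vectors at $s$ have the form $Us+sU'$, so every critical score in the chart is such a zero.

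Finally, by the implicit function theorem, $w\mapsto s_\infty$ has the invertible derivative $-(\nabla^2L_w)^{-1}J_{s_\infty}$. It is a local diffeomorphism, so the preimage of the null set of rank-deficient scores is null.

**Step 2.** Fix data as in step 1. Almost all targets have the following properties.

- (G1) Each $A_i$ has $\min(C_i,D_i)$ non-zero eigenvalues, all simple. Call the corresponding unit eigenvectors $v_{i,k}$.
- (G2) For every critical $s\ne0$, all vectors $s^Tv_{1,k}$ and $sv_{2,k}$ are non-zero.
- (G3) For every critical $s\ne s_\infty$, we have $\langle v_{1,1},\nabla L(s)v_{2,1}\rangle\ne0$.
- (G4) For every $K$, we have $\dim(\operatorname{ran}s_\infty+M_1)=\min(D_1,D_2+c_1)$.

To see this, draw the $\Pi_iY_i$ as independent standard Gaussians, which does not change the null sets. Then (G1) holds almost surely. Up to signs, the two eigenvector frames are independent and uniformly distributed. Since $\nabla L(s)\ne0$ for $s\ne s_\infty$, each of the countably many conditions in (G2)–(G4) holds almost surely.

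**Step 3.** We have $\operatorname{ran}s_\infty^T=\mathcal H_2$ and $c_1=\min(K,C_1,D_1)$. By (G4), $s_\infty$ is compatible exactly when
$$\min(D_1,\ D_2+C_1,\ D_2+K)\le K,$$
that is, when $K\ge K^\star$. In that case, the three terms of $\Delta_1+\Delta_2+\lambda L(s)$ can be minimized together, so every solution minimizes each of them. This proves statement 1. From now on, $K<K^\star$.

**Step 4.** Suppose a solution has $\Delta_1=\Delta_2=0$. By Lemma 2 and (5), its score is critical. It is also compatible, so it differs from $s_\infty$. Since $v_{i,1}\in\operatorname{span}Z_i$, identity (4) contradicts (G3).

**Step 5.** Suppose a solution has $L(s)=L_K$. The scores $s+tUs$ and $s+tsU'$ have rank at most $K$, so $s$ is critical. Moreover $s\ne0$, because $\nabla L(0)\ne0$ implies $L_1<L(0)$.

By (5), $\operatorname{span}Z_i$ is invariant under $A_i$, and hence under its spectral projectors. It contains $\operatorname{ran}s$ for $i=1$, and $\operatorname{ran}s^T$ for $i=2$. By (G1) and (G2), it therefore contains every $v_{i,k}$. Then $\Delta_1=\Delta_2=0$, contradicting step 4.

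In the frozen case, $\operatorname{span}Z_2=\mathcal H_2$ and $\Delta_2=0$ at every solution. The same proof applies after dropping the conditions on $A_2$ and replacing (G3) by $\nabla L(s)^Tv_{1,1}\ne0$. ∎

### A.4 Proof of Theorem 3

Statement 1 follows as in step 3 above. For the rest, note that if $s=\Gamma_1s$, then
$$\dim(\operatorname{ran}s+M_1)=\dim\big(\operatorname{ran}s+(M_1\cap\mathcal G_1)\big)+d_1\ge\operatorname{rank}s+d_1.\tag{9}$$

*Statement 2.* The score $s_\circ$ is compatible and $s_\infty$ is not, so $R\ne0$. By (9), $\operatorname{rank}s_\circ\le K-1$. A small rank-one step from $s_\circ$ decreases $L$, so $L_K<L(s_\circ)$.

Suppose some solution has $\Delta_1=\Delta_2=0$. Its score is compatible, and $s=\Gamma_1s\Gamma_2$ by (6). Hence $L(s)\ge L(s_\circ)$. Representations that produce $s_\circ$ without information loss are then a solution too. Applying (4) to them gives (7).

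Moreover, any representations satisfy $\Delta_1+\Delta_2\le\mathcal E$. Comparing with representations that attain $L_K$ gives $\lambda L(s_\circ)\le\mathcal E+\lambda L_K$. This proves both claims.

*Statement 3.* The frozen case is clear. Suppose $c_2\le d_1$ and $\Delta_1=0$. By (6) and (9), $\operatorname{rank}s\le K-c_2$. We may then replace $Z_2$ by a representation spanning $\operatorname{ran}s^T+M_2$, keeping $Z_1$ and $s$. Optimality forces $\Delta_2=0$, and statement 2 applies. ∎

**Remark 1.** By (9) and its analogue for modality 2, the problem defining $s_\circ$ depends on the targets only through $M_i\cap\mathcal G_i$ and $d_i$. Suppose $d_2\ge1$. Take a basis of a complement of $M_i\cap\mathcal G_i$ in $M_i$, with first vector $v_i$. Choose $u_i\in\mathcal H_i$ with $\langle u_1,Ru_2\rangle\ne0$.

For small $t$, replacing $v_i$ by $v_i+tu_i$ changes neither $M_i\cap\mathcal G_i$ nor $d_i$. The polynomial $\langle v_1+tu_1,R(v_2+tu_2)\rangle$ is not identically zero, so (7) fails for all small $t\ne0$. In the frozen case, $u_2\in M_2$, and it suffices to perturb $v_1$.

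### A.5 Proofs of Theorem 4 and Corollary 1

Write $P=P_1$, $A=A_1$, $\Delta=\Delta_1$, $\Gamma^\perp=I-\Gamma_1$ and $\theta=\|(I-P)P_{M_1}\|$. Let $e=L(s)-L_K\ge0$.

**Step 1: comparisons.** Every score of rank at most $K-c$ is compatible. Hence so are $s_\circ$ and
$$s'=s_\circ-\beta^{-1}P_{M_1}\nabla L(s_\circ)P_{M_2}.$$
By (2), $L(s')\le L_{K-c}-\gamma$. Comparing the solution with $s_\circ$, with $s'$, and with a score attaining $L_K$ gives
$$\Delta+\lambda e\le\lambda\varepsilon,\qquad\lambda\big(L_{K-c}-L(s)\big)\ge g.\tag{10}$$

**Step 2: lower bound.** If $\theta>\eta/2$, Lemma 2 gives $\Delta\ge\delta\eta^2/4$. Suppose $\theta\le\eta/2$. For every unit vector $v\in M_1$, we have $\|\Gamma^\perp Pv\|\ge\eta-\theta\ge\eta/2$. So $P\Gamma^\perp P$ has at least $c$ eigenvalues of size $\eta^2/4$ or more. The projector $P'$ on its top $c$ eigenvectors satisfies
$$P'\preceq P,\qquad P\Gamma^\perp P\succeq\tfrac{\eta^2}4P'.\tag{11}$$
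The score $s-P's$ has rank at most $K-c$, and $\langle\nabla L(s),P's\rangle=0$ by (4). Thus (2) gives $L_{K-c}\le L(s)+\frac\beta2\|P's\|^2$. With (10), (11) and $s=Ps$,
$$\|\Gamma^\perp s\|^2\ge\frac{\eta^2}4\|P's\|^2\ge\frac{\eta^2g}{2\lambda\beta}.$$
Now (6) yields $\sqrt{ca\Delta}\ge\eta^2g/(4\kappa)$, which is the lower bound.

**Step 3: upper bound.** The bound $\Delta\le\lambda\varepsilon$ is in (10). The scores $s-\beta^{-1}\nabla L(s)P_2$ and $\Gamma_1s$ have rank at most $K$. By (2) and (3),
$$\|\nabla L(s)P_2\|^2\le2\beta e,\qquad\|\Gamma^\perp s\|^2\le2e/\mu .$$
Multiplying the first identity in (5) on the right by $\Gamma^\perp$, we obtain
$$\|(I-P)AP\Gamma^\perp\|=\tfrac\lambda2\|\nabla L(s)P_2(\Gamma^\perp s)^T\|\le\sqrt\kappa\,\lambda e.\tag{12}$$

*Case $c=\operatorname{rank}A$.* Here $\operatorname{ran}A=M_1$, $A^2\succeq\delta A$ and $\Delta=\operatorname{tr}\big((I-P)A(I-P)\big)$. Hence
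$$\|(I-P)A\Gamma^\perp\|\ge\eta\|A(I-P)\|\ge\eta\sqrt{\delta\Delta},\qquad\|(I-P)A(I-P)\Gamma^\perp\|\le\Delta .$$
By (12), (10) and $\kappa\ge1$,
$$\eta\sqrt{\delta\Delta}\le\Delta+\sqrt\kappa\,\lambda e\le\sqrt\kappa\,\lambda\varepsilon .$$
This implies the claim, since $\delta\le a$.

*Case $c=K$ and $\theta>\eta/2$.* Here $\delta\eta^2/4\le\Delta\le\lambda\varepsilon$, so $\Delta\le4(\lambda\varepsilon)^2/(\delta\eta^2)$, which suffices.

*Case $c=K$ and $\theta\le\eta/2$.* Here $P'=P$ in (11), and $\theta^2\le\frac14$. By (12) and Lemma 2,
$$\kappa(\lambda\varepsilon)^2\ge\frac{\eta^2}4\|(I-P)AP\|^2\ge\frac3{16}\eta^2\delta^2\theta^2\ge\frac{3\eta^2\delta^2}{16a}\Delta .$$
Since $16/3<6$, the proof is complete. ∎

**Proof of Corollary 1.** Here $a=\delta=\kappa=1$ and $c=C$. Let $T=\sum_k\rho_k\phi_k\psi_k^T$ and $m=K-C+1$. By the Eckart–Young theorem,
$$\varepsilon=\sum_{k=m}^K\rho_k^2\le C\rho_m^2 .$$
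Theorem 4 and $\Delta_1\le C$ give the upper bound.

For the lower bound, we may assume $\rho_m>0$. Choose orthonormal $u_1,\dots,u_C$ in $\mathcal H_1\ominus\mathcal G_1$, and set
$$Y_1=\big((\phi_m+u_1)/\sqrt2,\ u_2,\dots,u_C\big),\qquad Y_2=\psi_m .$$
With $s_\circ=\sum_{k<m}\rho_k\phi_k\psi_k^T$, we get $\eta^2=\frac12$ and $\gamma=\rho_m^2/2$. Theorem 4 gives $\Delta_1\ge\min\{1/8,\ \lambda^2\rho_m^4/(256C)\}$. ∎

### A.6 Proof of Theorem 5

**Step 1: the function $\varphi_t$.** Put $y=2q-1$ and $\zeta=1+t^2+2ty$. Then
$$2\varphi_t-1=\frac12\Big(\sqrt\zeta-\frac{t^2-1}{\sqrt\zeta}\Big),\qquad\partial_t(2\varphi_t-1)=\frac{t(y^2-1)}{\zeta^{3/2}}\le0 .$$
For $t>1$, the function $\varphi_t$ is thus increasing and concave in $q$, and non-increasing in $t$. Also $\varphi_t(0)=0$ and $\varphi_t(1)=1$, so $\varphi_t(q)\ge q$.

For $0\le\pi\le\tau$, define $\Phi(\pi,\tau)=\tau\varphi_t(\pi/\tau)$, with $\Phi(0,0)=0$. This function is concave and homogeneous, hence superadditive. It satisfies $\Phi(\pi,\tau)\ge\pi$.

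**Step 2: reduction to planes.** Let $A=A_1$ and $B=TT^T$. The range of $B$ is $\mathcal G_1$, of dimension $K$, and $B\succeq\rho_K^2\Gamma_1$. After optimizing the heads, a solution maximizes $\operatorname{tr}\big(P_1(A+\lambda B)\big)$. We may assume $\operatorname{rank}P_1=K$, since enlarging the span preserves optimality and does not decrease $\sigma^z_{11}$.

Choose principal vectors, that is, orthonormal bases $(z_j)$ of $\operatorname{span}Z_1$ and $(p_j)$ of $\mathcal G_1$ with $\langle z_j,p_k\rangle=0$ for $j\ne k$. The spaces $F_j=\operatorname{span}(z_j,p_j)$ are mutually orthogonal. We can replace $z_j$ by any unit vector of $F_j$, so $z_j$ is a top eigenvector of the compression of $A+\lambda B$ to $F_j$. Since $\Gamma_1F_j=\mathbb Rp_j$, the compression of $B$ is $b_jp_jp_j^T$ with $b_j\ge\rho_K^2$.

**Step 3: one plane.** Let $\pi_j=\langle p_j,Ap_j\rangle$ and $\tau_j=\operatorname{tr}(P_{F_j}A)$. We claim that
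$$\langle z_j,Az_j\rangle\le\Phi(\pi_j,\tau_j).$$
If the compression of $A$ to $F_j$ is a multiple of the identity, the left side equals $\pi_j$ and the claim holds. This includes the case $\dim F_j=1$.

Otherwise, the compression is $\nu I+\omega uu^T$, with $\nu\ge0$, $0<\omega\le a$ and $\|u\|=1$. Then $z_j$ is the top eigenvector of $uu^T+t_jp_jp_j^T$, where $t_j=\lambda b_j/\omega\ge t$.

Measure angles from $u$, and let $p_j$ have angle $\vartheta$. The angle $\chi$ of $z_j$ maximizes $\cos2\chi+t_j\cos(2\chi-2\vartheta)$. Therefore
$$\cos2\chi=\frac{1+t_j\cos2\vartheta}{\sqrt{1+t_j^2+2t_j\cos2\vartheta}},$$
that is, $\langle z_j,u\rangle^2=\varphi_{t_j}(q_j)$ with $q_j=\cos^2\vartheta$. By step 1,
$$\langle z_j,Az_j\rangle\le\nu+\omega\varphi_t(q_j)\le\Phi(\nu,2\nu)+\Phi(\omega q_j,\omega)\le\Phi(\pi_j,\tau_j).$$

**Step 4: summation.** We have $\sum_j\pi_j=C_1\sigma_g$ and $\sum_j\tau_j\le\operatorname{tr}A=C_1\sigma_{11}$. Superadditivity and $\Phi(0,\cdot)=0$ give
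$$C_1\sigma^z_{11}=\sum_j\langle z_j,Az_j\rangle\le\Phi(C_1\sigma_g,\,C_1\sigma_{11}),$$
which is the stated bound.

**Step 5: equality.** Let $\mathcal H_1$ be a sum of $K$ orthogonal planes. In the $j$-th plane, choose unit vectors $u_j,p_j$ with $\langle u_j,p_j\rangle^2=q$. Let $n_1,\dots,n_K$ be orthonormal vectors orthogonal to $\mathcal H_1$. For $\rho\in(0,1]$, set
$$Y_1=(u_j)_j,\qquad Z_2=\big(\rho p_j+\sqrt{1-\rho^2}\,n_j\big)_j .$$
Then $a=\sigma_{11}=1$, $\rho_K=\rho$ and $\sigma_g=q$. The operator $A+\lambda B$ consists of $K$ copies of the block $uu^T+tpp^T$.

For $t>1$, this block has distinct eigenvalues. Every solution therefore takes the top eigenvector of each block, and $\sigma^z_{11}=\varphi_t(q)$. For $t\le1$ and $q=0$, the representation $Z_1=Y_1$ is a solution, and it has $\sigma^z_{11}=\sigma_{11}$. ∎
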